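\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,enumerate}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}[section]
\newcommand\E{\mathbb{E}}
\newcommand\alg{\mathrm{alg}}
\newcommand\opt{\mathrm{opt}}
\newcommand\Bias{\mathrm{Bias}}
\newcommand\Err{\mathrm{Error}}
\newcommand\Var{\mathrm{Var}}
\newcommand\KL{\mathrm{KL}}
\newcommand\Hel{\mathrm{Hel}}
\newcommand\TV{\mathrm{TV}}
\newcommand\Ent{\mathrm{Ent}}

\title{Optimally Fair Design and Grading of Randomized Exams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how fair a randomized exam can be. Each of $n$ students answers $d$ questions from a large bank, and her grade should estimate her average score on the whole bank. The ex-post bias of a grade is the squared error of its expectation once the questions have been dealt. For simple averaging it can be of order $1/d$. In the Bradley-Terry-Luce model with arbitrary abilities and difficulties, the smallest worst-case average ex-post bias, over all non-adaptive assignments of questions and all grading rules, is shown to be $\Theta(1/d^2+\log^2(2n)/(nd))$. The optimal exam shares its questions among groups of $2,4,8,\dots$ students. Its grades are exactly fair ex-ante and can be computed in polynomial time. The usual exam, which deals questions uniformly from one pool, has ex-post bias $\Omega(1/(d\sqrt{n\log(2n)}))$ for every pool size and every grading rule. The optimal rate extends, up to logarithmic factors, to models with guessing, with several skills, or with an unknown monotone response function.
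\end{abstract}

\section{Introduction}

An online exam often gives each student her own random set of questions, so that answers are hard to copy. Some students then get harder exams than others, and grading by the fraction of correct answers (simple averaging) passes this luck on to their grades. The instructor has two ways to respond. She can grade differently, using the answers of the class to learn which questions were hard. She can also assign the questions differently.

Chen, Hartline, and Zoeter \cite{CHZ} formulated this problem. Their benchmark for a student is her expected score on the entire question bank. Their measure of unfairness, the \emph{ex-post bias}, is the squared difference between the benchmark and her expected grade on the questions actually dealt. They proposed a grading rule based on the maximum likelihood estimator (MLE) of the Bradley-Terry-Luce (BTL) model, and found in simulations that it has far less ex-post bias than simple averaging. They also raised the \emph{exam design problem}. An exam that uses few distinct questions represents the bank poorly, and an exam that uses many learns little about each of them. They explored this tradeoff by simulation.

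Their theory does not settle either matter. It proves that the MLE is consistent, under conditions that depend exponentially on the spread of the abilities and difficulties. The resulting bound on the squared error of a grade is never of smaller order than $1/d$, which simple averaging already achieves. This paper solves the joint problem of design and grading up to a constant factor, for every class size and exam length, with no restriction on abilities or difficulties.

\paragraph{Results.}
There are $n$ students, each is asked at most $d$ questions, and the bank is infinite. We minimize the expected average ex-post bias, in the worst case over the students and the bank. The optimum over all designs and grading rules is
\[
\Theta\left(\frac1{d^2}+\frac{\log^2(2n)}{nd}\right)
\]
(Theorem~\ref{thm:main}). The class gives only $nd$ answers in total. Thus, for $n\le d$ and up to the squared logarithm, the average student is graded as fairly as if she had been asked $nd$ questions herself. The squared logarithm cannot be removed.

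The optimal exam is a \emph{multilevel exam}. It is exactly fair ex-ante even if the BTL model is false. It shows no question to more than $O(\min\{d,n/\log^2(2n)\})$ students. For large $n$ and $d$, it can be tuned to have no more mean squared error than simple averaging, to first order (Theorem~\ref{thm:upper}).

We also analyze the \emph{uniform exam} of \cite{CHZ}, in which each student draws $d$ questions from a pool of $m$ (Theorem~\ref{thm:uniform}). If the pool is the whole bank and $m\geq 2d$, the best grading rule has ex-post bias of order $\min\{1/d,(n+m)/(nd^2)\}$, up to a factor $\log(2+m/n)$. If the pool is sampled from an infinite bank, then $m\approx d\sqrt n$ is the best size, up to a factor $\sqrt{\log(2n)}$ in the bias. Uniform exams have the optimal rate when $n\ge d^2$, but they can lose a polynomial factor in smaller classes. For $n=d\ge2$ the comparison is as follows.

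\begin{center}
\begin{tabular}{lll}
\toprule
Design & Grading rule & Worst-case ex-post bias\\
\midrule
any & simple averaging & $\Theta(d^{-1})$\\
uniform, best pool size & best rule & $d^{-3/2}$, up to $O(\sqrt{\log d})$\\
best design (multilevel) & best rule & $\Theta(d^{-2}\log^2 d)$\\
\bottomrule
\end{tabular}
\end{center}

The upper bounds rest on a result about missing edges (Theorem~\ref{thm:loo}). Take any student-question graph with $N$ vertices and any abilities and difficulties. Predict the success probability on each edge from the answers on the other edges, using the MLE with a very small ridge penalty. Then the expected squared errors sum to at most $18N$. No connectivity, degree, or boundedness condition is needed. The multilevel exam uses the model only through a bound of this form, and so it extends to richer models (Theorem~\ref{thm:models}).

\paragraph{Illustrative Example.}
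Suppose that answers are noiseless, so that a student solves exactly the questions below her ability, and that the ranking of the students is known. Suppose a question was given to $k$ random students. We can predict Alice's answer by copying the respondent ranked closest to her. For a typical Alice, this is wrong with probability about $1/k$. To grade her, we average these predictions over all questions in use, and we correct the result by the average prediction error on her own $d$ questions.

If every question goes to $k$ students, then $nd/k$ questions are in use. The first average has variance about $k/(nd)$, and the correction has variance about $1/(dk)$. The best compromise is $k=\sqrt n$, which gives $1/(d\sqrt n)$.

The compromise can be avoided. Passing from $k/2$ respondents to $k$ changes the prediction with probability about $1/k$. So the mean change can be estimated with variance about $1/B$ from $B/k$ questions, which cost $B$ answers, whatever $k$ is. We split the $nd$ answers evenly among $k=2,4,\dots,n$ and add up the estimated changes. There are about $\log n$ terms, each of variance about $(\log n)/(nd)$. The difficulty is to do this with noisy answers and an unknown ranking, and to show that nothing does better.

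\paragraph{Related Work.}
The closest work is \cite{CHZ}, whose model and objective we adopt. In psychometrics, the bipartite BTL model is the Rasch model \cite{Rasch}, and zero ex-post bias is a first-order form of Lord's equity requirement for equated tests \cite{Lord}. Recent work gives entrywise guarantees for the MLE on general comparison graphs \cite{HLX,YM}, with an application to sparse Rasch data in \cite{YM}. Such guarantees bound the total error of a parameter, which includes answering noise of order $1/d$ in mean square. They therefore do not detect an ex-post bias below $1/d$. Wang, Shah, and Ravi \cite{WSR} treat bias as unfairness. They obtain squared bias $\tilde O(1/d^2)$ for the parameters of a round-robin tournament with $d$ games per player, when the parameters lie in a known bounded range. Their design is fixed, and there is no bank to be sampled.

Correcting predictions by sampled residuals is the difference estimator of survey sampling \cite{CSW}, which also underlies prediction-powered inference \cite{PPI}. Fisch et al.\ \cite{Fisch} combine it with matrix completion to evaluate many language models on a common benchmark. Our rule for the uniform exam is of this type. The telescoping sum in the multilevel exam is the idea of multilevel Monte Carlo \cite{Heinrich,Giles}, with the number of respondents in the role of the mesh size. We know of no earlier minimax result for the design and grading problem.

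For noiseless answers, leave-one-out prediction with $O(N)$ mistakes follows from the one-inclusion graph \cite{HLW}. Gao and Qian \cite{GQ} give minimax leave-one-out bounds for finite classes. Bounding leave-one-out effects by leverage scores is a known technique \cite{FW,MG}, as is the self-concordance of the logistic loss \cite{Bach}. We combine these with the maximum principle on graphs, which removes the dependence on the size of the parameters. Our comparison of entropies with determinants is in the spirit of Barvinok and Hartigan \cite{BH}. In the lower bounds, we bound the trace of the Fisher information as in estimation under communication constraints \cite{BHO}. The logarithm in our bound for uniform exams is familiar from interval censoring \cite{GWe}.

\section{Model}

Let $S=\{1,\dots,n\}$ be the students. The bank is a probability distribution $\mu$ over questions. Student $i$ answers question $j$ correctly ($w_{ij}=1$) with probability $p_{ij}$, and otherwise $w_{ij}=0$. Given the questions, all answers are independent. Unless we say otherwise, we use the BTL model
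\[
p_{ij}=f(u_i-u_j),\qquad f(x)=\frac1{1+\exp(-x)},
\]
where the \emph{merits} $u_i$ and $u_j$ are the ability of the student and the difficulty of the question. The merits are arbitrary real numbers. The instructor knows neither the merits nor $\mu$.

\begin{definition}[Design]
A design of length $d$ is a distribution over task assignment graphs. These are simple bipartite graphs $G=(S\cup Q,E)$ in which every student has degree at most $d$. Each vertex of $Q$ is filled with an independent question from $\mu$. We write $Q(i)$ for the questions of student $i$.
\end{definition}

\begin{definition}[Grading Rule]
A grading rule maps the random choices of the design and the answers $(w_e)_{e\in E}$ to real grades $(\alg_i)_{i\in S}$.
\end{definition}

We write $\E_w$ for the expectation over the answers alone, and $\E$ for the expectation over everything.

\begin{definition}[Benchmark, Bias, and Error]
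The benchmark of student $i$ is $\opt_i=\E_{j\sim\mu}[p_{ij}]$. A rule is ex-ante fair if $\E[\alg_i]=\opt_i$ for all $i$. Its expected average ex-post bias and ex-post error are
\[
\Bias=\frac1n\sum_{i}\E\big(\E_w[\alg_i]-\opt_i\big)^2,\qquad
\Err=\frac1n\sum_i\E\big(\alg_i-\opt_i\big)^2 .
\]
The worst-case bias is the supremum of $\Bias$ over the abilities and the bank.
\end{definition}

We also consider a \emph{finite bank}. In that case $Q$ is a fixed set of $m$ questions with arbitrary difficulties, and $\opt_i=\frac1m\sum_{j\in Q}p_{ij}$.

\begin{example}[Simple Averaging]\label{ex:avg}
Let $\nu_i=\E_{j\sim\mu}[p_{ij}(1-p_{ij})]$, $\nu=\frac1n\sum_i\nu_i$, and $\sigma^2=\frac1n\sum_i\Var_{j\sim\mu}(p_{ij})$. Under any design that asks each student $d$ questions, simple averaging has $\Bias=\sigma^2/d$ and $\Err=(\nu+\sigma^2)/d$. Its worst-case bias is $1/(4d)$.
\end{example}

Logarithms are natural unless a base is shown, and all implied constants are absolute. We write $\Hel^2(P,P')=\sum_x(\sqrt{P(x)}-\sqrt{P'(x)})^2$. This quantity is subadditive over product measures, and $\TV^2\le\Hel^2\le\min\{2\TV,\KL\}$.

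\section{Method}

The multilevel exam has two parameters. The first is the fraction $\gamma\in(0,1/2]$ of the exam that is spent on learning about the class and the bank. The second is the largest group size $K=2^L$, where $2\le K\le\min\{n,\gamma d/16\}$. The \emph{levels} are $k=2,4,\dots,K$. Set
\[
D=\lceil(1-\gamma)d\rceil\ge \frac d2,\qquad R=\left\lfloor\frac{\gamma d}{2L}\right\rfloor\ge\frac{\gamma d}{4L}.
\]

\subsection{Task Assignment Graph}

A \emph{$k$-round} gives every student one question. Shuffle the students uniformly, cut the sequence into $\lfloor n/k\rfloor$ consecutive blocks of size $k$, and give each block a fresh question. Any students left at the end also receive the question of the last block. The respondents of a question are ordered by the shuffle. All random choices in Algorithm~\ref{alg:design} are independent.

\begin{algorithm}[ht]
\caption{Multilevel task assignment}\label{alg:design}
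\begin{algorithmic}
\State Run $D$ $K$-rounds, called the \emph{direct} rounds. Let $J_i$ be the $D$ questions they give to $i$.
\ForAll{levels $k$}
\State Run $R$ $k$-rounds. Let $Q_k$ be the set of their questions.
\State Take $n$ fresh \emph{calibration} questions. For each, draw a uniform list of $k$ distinct students.
\State Each student who is on at most $4k$ of these lists receives the corresponding questions.
\EndFor
\end{algorithmic}
\end{algorithm}

A student receives at most $D+LR+(8K-8)\le d$ questions. Every question goes to fewer than $2K$ students.

\subsection{Grading Rule}

\paragraph{Predicting an Edge}
Consider a student-question graph $(V,E)$ with $N=|V|$. For an edge $e=(i,j)$, let $a_e\in\mathbb R^V$ be $1$ at $i$, $-1$ at $j$, and $0$ elsewhere. The negative log-likelihood of a merit vector $z$ on this edge is $\ell_e(z)=\log(1+\exp(a_e^\top z))-w_ea_e^\top z$. With $\lambda=N^{-5}$, the \emph{leave-one-out prediction} for $e$ is
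\begin{equation}\label{eq:loo}
h_e=f(a_e^\top\hat u^{-e}),\qquad
\hat u^{-e}=\arg\min_{z\in\mathbb R^V}\ \sum_{e'\ne e}\ell_{e'}(z)+\frac\lambda2\|z\|_2^2 .
\end{equation}
It does not use $w_e$, so it can be computed for a question that was never put to the student.

\paragraph{Predicting from $k-1$ Classmates}
Fix a student $i$, a level $k$, and a question $j$ from a round with block size at least $k$. Let $A$ be the first $k-1$ respondents of $j$ other than $i$. Add $j$, with the list $A\cup\{i\}$, to the $n$ calibration questions of level $k$. Join each of these $n+1$ questions to the students on its list. Then \emph{drop} every student who is on more than $4k$ of the lists, by deleting her edges. In the resulting graph on $2n+1$ vertices, the answer on every edge other than $(i,j)$ is known. Let $h^{(k)}_{ij}$ be the leave-one-out prediction for $(i,j)$ in this graph, or $0$ if $i$ was dropped. Set $h^{(1)}_{ij}=0$.

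\paragraph{Grade Aggregation}
The grade of student $i$ is
\begin{equation}\label{eq:grade}
\alg_i=\frac1D\sum_{j\in J_i}\Big(w_{ij}-h^{(K)}_{ij}\Big)
+\sum_{k=2,4,\dots,K}\ \frac1{|Q_k|}\sum_{j\in Q_k}\Big(h^{(k)}_{ij}-h^{(k/2)}_{ij}\Big).
\end{equation}
This is her simple average on the direct questions, plus a handicap that does not depend on her answers to them. The objective in \eqref{eq:loo} is strongly convex with condition number polynomial in $N$. So gradient descent computes the grades in time polynomial in $n$, $d$, and the number of digits required.

\section{Theory}

\begin{theorem}[Optimal Ex-post Bias]\label{thm:main}
For all $n,d\ge1$, the infimum of the worst-case bias over all designs of length $d$ and all grading rules is
\[
\Theta\left(\frac1{d^2}+\frac{\log^2(2n)}{nd}\right).
\]
The rate is attained by a polynomial-time rule that is ex-ante fair in every response model. It is also attained by the same rule with its grades clipped to $[0,1]$.
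\end{theorem}

Section~\ref{sec:loo} analyzes the predictor \eqref{eq:loo}, and Section~\ref{sec:upper} analyzes the grades \eqref{eq:grade}. Section~\ref{sec:lower} gives the lower bounds and completes the proof. The last two subsections treat the uniform exam and other response models.

\subsection{Prediction of Missing Edges}\label{sec:loo}

\begin{theorem}[Leave-One-Out Prediction]\label{thm:loo}
For every student-question graph $(V,E)$ with $N$ vertices and every $u\in\mathbb R^V$,
\[
\E_w\sum_{e\in E}(h_e-p_e)^2\le18N .
\]
\end{theorem}

Write $\ell=\sum_e\ell_e$ and $p_e(z)=f(a_e^\top z)$, so that $p=p(u)$. Let $\hat u$ minimize $\ell(z)+\frac\lambda2\|z\|_2^2$, and let $\hat p=p(\hat u)$. Lemma~\ref{lem:stable} shows that $h$ is close to $\hat p$ for every outcome of the exam. Lemma~\ref{lem:fit} is then used to show that $\hat p$ is close to $p$ on average.

\begin{lemma}[Stability]\label{lem:stable}
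For every $w\in\{0,1\}^E$, we have $\sum_e|h_e-\hat p_e|\le2N$.
\end{lemma}

\begin{proof}
Let $\hat v_e=\hat p_e(1-\hat p_e)$, $H=\lambda I+\sum_e\hat v_ea_ea_e^\top$, and $H_{-e}=H-\hat v_ea_ea_e^\top$. Fix $e$, and put $z=\hat u-\hat u^{-e}$ and $g=w_e-\hat p_e\ne0$. Subtracting the two first-order conditions gives
\[
Mz=g\,a_e,\qquad M=\lambda I+\sum_{e'\ne e}c_{e'}a_{e'}a_{e'}^\top,\qquad
c_{e'}=\int_0^1f'\big(a_{e'}^\top(\hat u-tz)\big)\,dt .
\]
The vector $z$ is nonzero, and summing the coordinates of this equation shows that $\sum_vz_v=0$. So its maximum is positive and its minimum is negative. The vector $Mz$ is therefore positive where $z$ is largest and negative where $z$ is smallest. Hence these two places are the endpoints of $e$, and
\[
|a_{e'}^\top z|\le\Delta:=|a_e^\top z|\quad\text{for all }e',\qquad \Delta>0.
\]
Since $|f''|\le f'$, we have $f'(x+s)\ge f'(x)\exp(-|s|)$. Thus $c_{e'}\ge\hat v_{e'}(1-\exp(-\Delta))/\Delta$, and so $M\succeq\frac{1-\exp(-\Delta)}{\Delta}H_{-e}$. From $a_e^\top z=g\,a_e^\top M^{-1}a_e$, we see that $a_e^\top z$ has the sign of $g$ and that
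\[
1-\exp(-\Delta)\le|g|\,a_e^\top H_{-e}^{-1}a_e .
\]
The full fit gives the observed answer on $e$ probability $1-|g|$. Leaving $e$ out lowers the log-odds of that answer by $\Delta$. As $(\log f)'\le1$, this multiplies its probability by at least $\exp(-\Delta)$. Using $|g|(1-|g|)=\hat v_e$, we get
\[
|h_e-\hat p_e|\le(1-|g|)(1-\exp(-\Delta))\le s_e:=\hat v_e\,a_e^\top H_{-e}^{-1}a_e .
\]
By the Sherman-Morrison formula, $s_e/(1+s_e)=\hat v_ea_e^\top H^{-1}a_e$. Therefore
\[
\sum_e|h_e-\hat p_e|\le\sum_e\min\{1,s_e\}\le2\sum_e\hat v_ea_e^\top H^{-1}a_e=2\operatorname{tr}\big(H^{-1}(H-\lambda I)\big)\le2N.\qedhere
\]
\end{proof}

The unpenalized MLE may not exist, so we work with its fitted probabilities. For $q\in[0,1]^E$, let $P_q$ be the law of independent answers with means $q$. Let $\mathcal P$ be the closure of $\{p(z):z\in\mathbb R^V\}$, and let $q=q(w)$ maximize $P_q(w)$ over $\mathcal P$. For any $z$, multiplying the odds of each $q_e$ by $\exp(a_e^\top z)$ preserves $\mathcal P$. Differentiating the log-likelihood at $z=0$ gives $\sum_eq_ea_e=\sum_ew_ea_e$. So $w$ may be replaced by $q$ in $\ell$, and $\ell(z)$ equals $\sum_e\KL(q_e\|p_e(z))$ plus a term that does not depend on $z$. Since $q\in\mathcal P$, this sum has infimum zero. Hence
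\begin{equation}\label{eq:pyth}
\ell(z)-\inf\ell=\sum_e\KL(q_e\|p_e(z))\qquad\text{for all }z\in\mathbb R^V .
\end{equation}

\begin{lemma}[Fitted Probabilities]\label{lem:fit}
Let $\Lambda=\sum_e\KL(q_e\|p_e)$. Then $\E_w\Lambda\le6N$.
\end{lemma}

\begin{proof}
Let $T=T(w)=\sum_ew_ea_e\in\mathbb Z^V$. Under every member of $\mathcal P$, outcomes with the same $T$ are equally likely. By \eqref{eq:pyth},
\begin{equation}\label{eq:ratio}
\Lambda=\log\frac{P_q(w)}{P_p(w)}=\log P_q(T=t)-\log P_p(T=t)\qquad\text{at }t=T(w).
\end{equation}
We bound both terms using the same random tree. Put $v_e=p_e(1-p_e)$ and $\tilde v_e=q_e(1-q_e)$. Give edge $e$ the weight $v_e$, and add a root joined to every vertex by an edge of weight $1$. Draw a spanning tree $\mathcal T$ with probability proportional to the product of its weights. For $e\in E$, let $\tau_e=\Pr[e\in\mathcal T]>0$. Note that $\sum_e\tau_e\le N$.

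\emph{The second term.} The mean of $-\log P_p(T=t)$ is the entropy $\Ent(T)$. The covariance matrix of $T$ is the weighted Laplacian $\Sigma=\sum_ev_ea_ea_e^\top$. Add to $T$ an independent uniform point of $[0,1]^V$. The sum has differential entropy $\Ent(T)$ and covariance $\Sigma+I/12$. Gaussians maximize entropy for a given covariance, so
\[
\Ent(T)\le\tfrac12\log\det(I+\Sigma)+\tfrac N2(1+\log2\pi).
\]
By the matrix-tree theorem, $\det(I+\Sigma)$ is the total weight of the spanning trees. Thus $\log\det(I+\Sigma)=\Ent(\mathcal T)+\sum_e\tau_e\log v_e$. Subadditivity of entropy over the edges gives $\Ent(\mathcal T)\le\sum_e\tau_e(1-\log\tau_e)+N\log2$, where the last term accounts for the root edges. Therefore
\begin{equation}\label{eq:ent}
\Ent(T)\le\frac12\sum_e\tau_e\log\frac{v_e}{\tau_e}+\frac N2(2+\log4\pi).
\end{equation}

\emph{The first term.} The characteristic function of a Bernoulli variable with mean $q_e$ has modulus at most $\exp(-\tilde v_e(1-\cos s))$ at $s$. Let $\theta$ be uniform on $[-\pi,\pi]^V$. By Fourier inversion, for every $t$,
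\[
P_q(T=t)\le\E_\theta\prod_e\exp\big(-\tilde v_e(1-\cos a_e^\top\theta)\big)
=\E_\theta\prod_{\mathcal T}\Big[\prod_{e\in\mathcal T\cap E}\exp\Big(-\frac{\tilde v_e}{\tau_e}(1-\cos a_e^\top\theta)\Big)\Big]^{\Pr[\mathcal T]}.
\]
On a forest, the angles $a_e^\top\theta$ are independent and uniform modulo $2\pi$. H\"older's inequality therefore bounds the right side by $\prod_e\psi(\tilde v_e/\tau_e)^{\tau_e}$, where $\psi(x)=\frac1{2\pi}\int_{-\pi}^\pi\exp(-x(1-\cos s))\,ds$. Since $1-\cos s\ge2s^2/\pi^2$ on $[-\pi,\pi]$, we have $\psi(x)\le\min\{1,x^{-1/2}\}\le\sqrt{2/(1+x)}$. Hence
\begin{equation}\label{eq:anti}
\log P_q(T=t)\le\frac12\sum_e\tau_e\log\frac{\tau_e}{\tau_e+\tilde v_e}+\frac N2\log2 .
\end{equation}

\emph{Combining the terms.} The map $(x,y)\mapsto xy$ is $1$-Lipschitz on the unit disk, so $|\sqrt{v_e}-\sqrt{\tilde v_e}|\le\Hel(q_e,p_e)$. Thus $v_e\le2\tilde v_e+2\KL(q_e\|p_e)$, and
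\[
\tau_e\log\frac{v_e}{\tau_e+\tilde v_e}\le\tau_e\log\Big(2+\frac{2\KL(q_e\|p_e)}{\tau_e}\Big)\le\tau_e\log2+\KL(q_e\|p_e).
\]
With \eqref{eq:ratio}, \eqref{eq:ent}, and \eqref{eq:anti}, this gives $\E_w\Lambda\le\frac12\E_w\Lambda+\frac N2(2+\log16\pi)$. The expectation is finite, and $2+\log16\pi<6$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:loo}]
We first show that the penalty costs little. Given $z\in\mathbb R^V$, sort its coordinates, shorten every gap longer than $N$ to length $N$, and shift the minimum to $0$. The new vector $z'$ has $\|z'\|_2^2\le N^5$. If $a_e^\top z'\neq a_e^\top z$, then the two have the same sign and $N\le|a_e^\top z'|\le|a_e^\top z|$. In that case $\ell_e$ has either decreased or is at most $\exp(-N)$. So $\ell(z')\le\ell(z)+N^2\exp(-N)\le\ell(z)+1$. It follows that $\ell(\hat u)\le\inf\ell+3/2$.

By \eqref{eq:pyth} and Pinsker's inequality, $\|\hat p-q\|_2^2\le1$. By Lemma~\ref{lem:fit} and Pinsker's inequality, $\E_w\|q-p\|_2^2\le3N$. By Lemma~\ref{lem:stable}, $\|h-\hat p\|_2^2\le\|h-\hat p\|_1\le2N$. Thus $\E_w\|h-p\|_2^2\le3(1+3N+2N)\le18N$.
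\end{proof}

\subsection{Analysis of the Multilevel Exam}\label{sec:upper}

This part applies to any response model. A \emph{predictor} assigns to each edge $e$ of a graph a number $h_e\in[0,1]$ computed from the answers on the other edges, in a way that does not depend on the names of the vertices. It is \emph{$\kappa$-accurate} on $N$ vertices if $\E_w\sum_e(h_e-p_e)^2\le\kappa N$ for all graphs with $N$ vertices and all students and questions that the model allows. Any predictor can be used in \eqref{eq:grade}. In the BTL model, the predictor \eqref{eq:loo} is $18$-accurate.

\begin{theorem}[Guarantees of the Multilevel Exam]\label{thm:upper}
The grades \eqref{eq:grade} are ex-ante fair for every response model and every predictor. If the predictor is $\kappa$-accurate on $2n+1$ vertices, then
\[
\Bias\le\beta:=(2\kappa+1)\left(\frac2{dK}+\frac{96L^2}{\gamma nd}\right),\qquad
\Err\le\frac{\nu}{(1-\gamma)d}+\beta .
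\]
The grades clipped to $[0,1]$ have $\Bias\le2\beta+8/d^2$.
\end{theorem}

In the BTL model, let $n,d\to\infty$, let $\gamma\to0$ slowly enough, and take $K$ as large as allowed. Then $\Err\le(\nu+o(1))/d$, while simple averaging has $\Err=(\nu+\sigma^2)/d$.

Let $\mathcal C$ consist of all calibration questions, lists, and answers. The prediction $h^{(k)}_{ij}$ appears in \eqref{eq:grade} for $j\in Q_k$, and also for $j\in Q_{2k}$ (if $k<K$) or $j\in J_i$ (if $k=K$). In each case the set $A$ is a uniform $(k-1)$-subset of $S\setminus\{i\}$, because the shuffle is invariant under permutations of the other students. The question $j$ is a fresh draw from $\mu$, and $A$, $j$, and $\mathcal C$ are independent. Hence
\begin{equation}\label{eq:law}
\text{given $\mathcal C$, the law of $(h^{(k)}_{ij},p_{ij})$ depends only on $i$ and $k$.}
\end{equation}
In particular, $\varepsilon_{ik}=\E(h^{(k)}_{ij}-p_{ij})^2$ is well defined. The next two lemmas bound this error and the dependence within a round.

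\begin{lemma}[Error at One Level]\label{lem:level}
For $k=1,2,4,\dots,K$, we have $\frac1n\sum_i\varepsilon_{ik}\le(2\kappa+1)/k$.
\end{lemma}

\begin{proof}
The case $k=1$ is trivial. For $k\ge2$, choose $i$ uniformly. She is dropped only if she is on at least $4k$ of the calibration lists. Their number is binomial with mean $k$, so by Chebyshev's inequality this has probability at most $1/k$.

The list $A\cup\{i\}$ is a uniform $k$-set, and $i$ is uniform in it. So the $n+1$ questions, with their lists, are independent and identically distributed. The dropping rule and the predictor treat them symmetrically. We may therefore regard $(i,j)$ as uniform among all $(n+1)k$ listed pairs. The pairs that are not dropped contribute at most $\kappa(2n+1)/((n+1)k)\le2\kappa/k$.
\end{proof}

\begin{lemma}[Variance of a Round]\label{lem:round}
Fix $i$ and condition on $\mathcal C$. Let $X_1,\dots,X_b$, with $b=\lfloor n/k\rfloor$, be the values of $h^{(k)}_{ij}-h^{(k/2)}_{ij}$ on the questions of one $k$-round. Then $\Var(\frac1b\sum_jX_j)\le\frac{4k}n\E X_1^2$.
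\end{lemma}

\begin{proof}
Since $b\ge n/(2k)$, it suffices to show that $\Var(\sum_jX_j)\le2b\Var(X_1)$. Assume $b\ge2$. Given the blocks $B_1,\dots,B_b$ as unordered sets, the $X_j$ are independent, with means $\phi(B_j)$ for a common function $\phi$. The pair $(B_1,B_2)$ is a uniform pair of disjoint $k$-sets, that is, a uniform edge of the Kneser graph. The eigenvalues of this graph are $(-1)^t\binom{n-k-t}{k-t}$ for $t=0,\dots,k$, where $t=0$ corresponds to the constant functions \cite{Lovasz}. For $t\ge1$, their moduli are at most $k/(n-k)$ times the degree $\binom{n-k}k$. So
\[
\mathrm{Cov}(X_1,X_2)\le\frac k{n-k}\Var(\phi(B_1))\le\frac{\Var(X_1)}{b-1}.
\]
Summing over all pairs proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $\alg_i=\opt_i+\xi_i+\zeta_i$, where $\xi_i=\frac1D\sum_{j\in J_i}(w_{ij}-p_{ij})$ and
\[
\zeta_i=\frac1D\sum_{j\in J_i}\big(p_{ij}-h^{(K)}_{ij}\big)+\sum_k\frac1{|Q_k|}\sum_{j\in Q_k}\big(h^{(k)}_{ij}-h^{(k/2)}_{ij}\big)-\opt_i .
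\]
Clearly $\E_w\xi_i=0$. By \eqref{eq:law}, the conditional means of the predictions telescope, so $\E[\zeta_i\mid\mathcal C]=0$. This proves ex-ante fairness, and it uses nothing about the model.

Given $\mathcal C$, the rounds are independent. By Lemma~\ref{lem:round},
\[
\E\zeta_i^2\le\frac{\varepsilon_{iK}}D+\sum_k\frac{4k}{nR}\big(2\varepsilon_{ik}+2\varepsilon_{i,k/2}\big).
\]
Averaging over $i$ and applying Lemma~\ref{lem:level} gives
\[
\frac1n\sum_i\E\zeta_i^2\le(2\kappa+1)\Big(\frac1{DK}+\frac{24L}{nR}\Big)\le\beta .
\]
Since $\E_w[\alg_i]-\opt_i=\E_w\zeta_i$, Jensen's inequality gives $\Bias\le\beta$. The variable $\zeta_i$ does not involve the answers of $i$ to $J_i$, so $\E[\xi_i\zeta_i]=0$. Together with $\E\xi_i^2=\nu_i/D$, this gives the bound on $\Err$.

Finally, we have $\nu_i\le\min\{\opt_i,1-\opt_i\}$, and clipping is $1$-Lipschitz. So the clipped grade differs from $\opt_i+\xi_i$ by at most $|\zeta_i|+(|\xi_i|-\nu_i)_+$. It remains to show that $\E(|\xi_i|-\nu_i)_+^2\le1/D^2$. If $\nu_i\le1/D$, this follows from $\E\xi_i^2=\nu_i/D$. Otherwise, note that $\xi_i$ is an average of $D$ independent centered variables in $[-1,1]$ with variance $\nu_i$. Thus $\E\xi_i^4\le3\nu_i^2/D^2+\nu_i/D^3\le4\nu_i^2/D^2$, and we conclude from $(|\xi_i|-\nu_i)_+\le\xi_i^2/(4\nu_i)$.
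\end{proof}

\subsection{Lower Bounds}\label{sec:lower}

\begin{theorem}[Lower Bounds]\label{thm:lower}
There is a constant $c>0$ such that, for every design of length $d$ and every grading rule, the worst-case bias is at least each of the following:
\begin{enumerate}[(a)]
\item $c\log^2(2n)/(nd)$;
\item $c/m$, if the design never uses more than $m$ questions;
\item $c/d^2$;
\item $c\big/\big(dk\log(2+\min\{n,d\}/k)\big)$, if $k\ge1$ and $\E\sum_{j\in Q}\deg(j)^2\le ndk$.
\end{enumerate}
Bounds (c) and (d) also hold for a finite bank of $m\ge2d$ questions.
\end{theorem}

All four bounds come from the \emph{noiseless exam}. In it, student $i$ has a position $x_i\in[0,1]$, the questions have independent uniform positions $y_j\in[0,1]$, and $w_{ij}=\mathbf 1[y_j<x_i]$. The benchmark is $x_i$, or $\frac1m\#\{j:y_j<x_i\}$ for a finite bank. For (a) and (b), we perturb the positions at many frequencies and show that one answer carries a bounded amount of information about all frequencies together. For (c) and (d), we move one student.

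\begin{lemma}[Noiseless Limit]\label{lem:limit}
For every design, grading rule, and $x\in[0,1]^n$, the worst-case bias in the BTL model is at least $\frac1n\sum_i\E(\alg_i-\opt_i)^2$ in the noiseless exam with positions $x$.
\end{lemma}

\begin{proof}
Take abilities $\alpha x_i$ and difficulties $\alpha y_j$, and let $\alpha\to\infty$. Almost surely $p_{ij}\to\mathbf 1[y_j<x_i]$, and the benchmarks converge. Once the choices of the design are fixed, $\E_w[\alg_i]$ is a polynomial in $(p_e)_{e\in E}$, so it tends to the grade in the noiseless exam. Apply Fatou's lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, parts (a) and (b)]
Let $1\le W\le n$ be an integer, let $t_i=i/(n+1)$, and let $\varphi_\omega(t)=\sqrt2\cos(\pi\omega t)$. The functions $\varphi_\omega$ are orthonormal on $[0,1]$. Place student $i$ at $x_i=F(t_i)$, where
\[
F(t)=t+\sum_{\omega=1}^W\theta_\omega\frac{\sqrt2\sin(\pi\omega t)}{\pi\omega},\qquad F'=1+\sum_{\omega=1}^W\theta_\omega\varphi_\omega .
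\]
The $\theta_\omega$ are independent, with density $3W\cos^2(3\pi W\theta/2)$ on $|\theta|\le1/(3W)$. This density has Fisher information $9\pi^2W^2$. We always have $F(0)=0$, $F(1)=1$, and $F'\ge1/2$.

Fix the choices of the design. The points $t_i$ of the respondents of question $j$ cut $[0,1]$ into $\deg(j)+1$ intervals $I$. The answers to $j$ reveal exactly which interval contains $F^{-1}(y_j)$, and interval $I$ has probability $\int_IF'\ge|I|/2$. So the Fisher information of these answers about $\theta_\omega$ is at most
\begin{equation}\label{eq:fisher}
2\sum_I\frac{\langle\mathbf 1_I,\varphi_\omega\rangle^2}{|I|}.
\end{equation}
By Bessel's inequality for the functions $\mathbf 1_I/\sqrt{|I|}$, this is at most $2$. By Bessel's inequality for the functions $\varphi_\omega$, the sum of \eqref{eq:fisher} over $\omega$ is at most $2(\deg(j)+1)$, which is at most $4\deg(j)$ if the question is used. Let $\mathcal I_\omega$ be the information of the whole exam about $\theta_\omega$, averaged over the prior. The questions are independent, so
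\[
\sum_\omega\mathcal I_\omega\le4nd,\qquad\text{and }\ \mathcal I_1\le2m\ \text{ in case (b)}.
\]
The van Trees inequality \cite{GL} says that the Bayes squared error of any estimator is at least the reciprocal of the sum of the average information in the data and the information of the prior. We apply it to $\theta_\omega$ with the other coordinates fixed, and then average with Jensen's inequality. Every estimator $\hat\theta_\omega$ satisfies $\E(\hat\theta_\omega-\theta_\omega)^2\ge1/(\mathcal I_\omega+9\pi^2W^2)$.

The vectors $(\sqrt2\sin(\pi\omega t_i))_{i\in S}$, for $1\le\omega\le n$, are orthogonal with squared norm $n+1$. Take $\hat\theta_\omega=\frac{\pi\omega}{n+1}\sum_i(\alg_i-t_i)\sqrt2\sin(\pi\omega t_i)$. Bessel's inequality and Cauchy-Schwarz give
\[
\frac1n\sum_i\E(\alg_i-x_i)^2\ge\sum_{\omega=1}^W\frac{\E(\hat\theta_\omega-\theta_\omega)^2}{\pi^2\omega^2}
\ge\frac{\big(\sum_{\omega\le W}1/\omega\big)^2}{\pi^2\big(\sum_\omega\mathcal I_\omega+9\pi^2W^3\big)} .
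\]
For (a), take $W=\lfloor n^{1/3}\rfloor$. Then $\sum_{\omega\le W}1/\omega\ge\log(W+1)\ge\frac14\log(2n)$, and the denominator is $O(nd)$. For (b), take $W=1$. The prior does not depend on the choices of the design, so Lemma~\ref{lem:limit} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, parts (c) and (d)]
Let the positions of the students be independent and uniform, and let $0<\epsilon\le1/4$. Fix the choices of the design, a student $i$, and the positions of the other students. Let $r(x)$ be the mean squared error of her grade when $x_i=x$. Let $P_x=\bigotimes_{j\in Q(i)}P_{x,j}$ be the law of all answers to the questions in $Q(i)$.

We compare $x$ with $x+\epsilon$. Condition on the $y_j$ with $j\notin Q(i)$. This fixes all other answers and does not affect $P_x$. For an infinite bank, the two benchmarks differ by $\epsilon$. For a finite bank, the part $\frac1m\sum_{j\in Q(i)}w_{ij}$ of the benchmark is observed, and we subtract it from both grade and benchmark. The remaining parts differ by $\frac1m\#\{j\notin Q(i):x\le y_j<x+\epsilon\}$, which has mean at least $\epsilon/2$. For two targets at distance $\eta$, the two mean squared errors sum to at least $\eta^2(1-\TV)/2$. So in both cases
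\[
r(x)+r(x+\epsilon)\ge\frac{\epsilon^2}8\big(1-\Hel(P_x,P_{x+\epsilon})\big).
\]
Let $X$ be the set of $x\in[0,1-\epsilon]$ at distance at least $1/(8n)$ from $0$, from $1$, and from all other students. It has measure at least $1/2$. Integrating over $X$ gives
\begin{equation}\label{eq:two}
\int_0^1r(x)\,dx\ge\frac{\epsilon^2}{16}\Big(\frac12-\sqrt{Z_i}\Big),\qquad
Z_i=\sum_{j\in Q(i)}\int_X\Hel^2(P_{x,j},P_{x+\epsilon,j})\,dx .
\end{equation}
By Jensen's inequality and Lemma~\ref{lem:limit}, the worst-case bias is at least $\epsilon^2/64$ whenever $\frac1n\sum_i\E Z_i\le1/16$.

Moving the student changes the answers to $j$ with probability $\epsilon$. So each integrand in $Z_i$ is at most $2\epsilon$, and $Z_i\le2d\epsilon$. Taking $\epsilon=1/(32d)$ proves (c).

For (d), put $\delta=\max\{\epsilon,1/(8n)\}$. The other respondents of $j$ cut $[0,1]$ into $\deg(j)$ intervals. The points $x$ for which $[x,x+\epsilon]$ contains one of these respondents contribute at most $2\epsilon^2\deg(j)$ to the integral in $Z_i$. If instead $[x,x+\epsilon]$ lies inside an interval $(a,b)$, then only two outcome probabilities change, namely $x-a$ and $b-x$. In that case
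\[
\Hel^2(P_{x,j},P_{x+\epsilon,j})\le\frac{\epsilon^2}{x+\epsilon-a}+\frac{\epsilon^2}{b-x}.
\]
For $x\in X$, both denominators lie in $[\delta,b-a]$. So this interval contributes at most $2\epsilon^2\log(1+(b-a)/\delta)$. Over all $j\in Q(i)$, there are $s_i=\sum_{j\in Q(i)}\deg(j)$ intervals, of total length at most $d$. By concavity,
\[
Z_i\le2\epsilon^2s_i\Big(1+\log\Big(1+\frac d{s_i\delta}\Big)\Big).
\]
The right side is concave and increasing in $s_i$, and $\frac1n\E\sum_is_i=\frac1n\E\sum_j\deg(j)^2\le dk$. Hence $\frac1n\sum_i\E Z_i\le2\epsilon^2dk\,(1+\log(1+1/(k\delta)))$.

Take $\epsilon^2=1/(32dk\Gamma)$, where $\Gamma=1+\log(1+32\min\{n,d\}/k)$. If $\epsilon\le1/(32d)$, then (d) follows from (c). Otherwise $1/\delta\le32\min\{n,d\}$, so $\frac1n\sum_i\E Z_i\le1/16$, and (d) follows from \eqref{eq:two}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Theorem~\ref{thm:lower}(a) and (c). For the upper bound, let $K_0=\min\{d/32,\ n/\log_2^2(2n)\}$. If $K_0<2$, then $n$ or $d$ is bounded by a constant, and simple averaging attains the rate by Example~\ref{ex:avg}. Otherwise, take $\gamma=1/2$ and let $K$ be the largest power of two with $K\le K_0$. Theorems~\ref{thm:loo} and~\ref{thm:upper} give the rate, because $L\le\log_2n$ and $1/(dK)\le64/d^2+2\log_2^2(2n)/(nd)$.
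\end{proof}

The \emph{maximum} ex-post bias over the students is also considered in \cite{CHZ}. In the worst case, this objective allows no improvement in rate over simple averaging. Put every student but one at position $0$ in the noiseless exam. The remaining student must then be graded from at most $d$ coin flips of unknown mean, which forces bias $\Omega(1/d)$ for her. Conversely, give everyone the same $d$ questions and use simple averaging. Then each $|\E_w[\alg_i]-\opt_i|$ is at most the Kolmogorov distance between the empirical and true distributions of difficulty, whose mean square is $O(1/d)$.

\subsection{The Uniform Exam}

In the uniform exam, each student independently receives $d$ distinct uniform questions from a pool of $m\ge d$. Let
\[
\rho=\min\Big\{\frac1d,\ \frac{n+m}{nd^2}\Big\}.
\]

\begin{theorem}[Uniform Exam]\label{thm:uniform}
\leavevmode
\begin{enumerate}[(a)]
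\item Suppose the pool is a finite bank. An ex-ante fair polynomial-time rule has worst-case bias $O(\rho)$. If $m\ge2d$, every rule has worst-case bias $\Omega(\rho/\log(2+m/n))$.
\item Suppose the pool is sampled from an infinite bank. With $m=\lceil d\sqrt n\rceil$, the same rule has worst-case bias $O\big(\frac1{d^2}+\frac1{d\sqrt n}\big)$. For every $m$, every rule has worst-case bias $\Omega\Big(\frac1{d^2}+\frac1{d\sqrt{n\log(2n)}}\Big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Order the questions of each student at random, and let $t=\lceil d/2\rceil$. Let $A_i$ be the first $t-1$ questions of student $i$. For $j\notin A_i$, consider the graph in which $i$ has the questions $A_i\cup\{j\}$ and every other student has her first $t$ questions. Let $h_{ij}$ be the prediction \eqref{eq:loo} for $(i,j)$ in this graph. Define
\[
\alg_i=\frac1m\Big(\sum_{j\in A_i}w_{ij}+\sum_{j\notin A_i}h_{ij}+\frac{m-t+1}{d-t+1}\sum_{j\in Q(i)\setminus A_i}(w_{ij}-h_{ij})\Big).
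\]
Replace each displayed $w_{ij}$ by $p_{ij}$, which does not change $\E_w[\alg_i]$. Condition on the questions and answers that define the predictions $h_{ij}$. Then $Q(i)\setminus A_i$ is a uniform sample, without replacement, of $d-t+1\ge d/2$ questions outside $A_i$. So the modified grade has conditional mean $\opt_i$. Its conditional variance is at most $2/d$ times the average of $(h_{ij}-p_{ij})^2$ over $j\notin A_i$.

The $t$-th question of $i$ is uniform outside $A_i$, and her first $t$ questions are exchangeable. So this average has the same mean as her average squared leave-one-out error in the graph of everyone's first $t$ questions. That graph has $nt$ edges. By Jensen's inequality and Theorem~\ref{thm:loo},
\[
\Bias\le\frac2d\min\Big\{1,\frac{18(n+m)}{nt}\Big\}=O(\rho).
\]
In (b), the grade is unbiased for the pool average given the pool. Sampling the pool therefore adds at most $1/(4m)$. Substituting $m=\lceil d\sqrt n\rceil$ gives the claim.

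\emph{Lower bounds.} Each degree $\deg(j)$ is binomial with mean $nd/m$, so Theorem~\ref{thm:lower}(d) applies with $k=1+nd/m$. We have $\rho\le1/d^2+2/(dk)$ and $d/k\le m/n$. So Theorem~\ref{thm:lower}(c) and (d) give (a). For (b), the term $1/d^2$ is Theorem~\ref{thm:lower}(c). If $m\le d\sqrt{n\log(2n)}$, the other term follows from Theorem~\ref{thm:lower}(b). Otherwise $k=O(\sqrt{n/\log(2n)})$, and it follows from Theorem~\ref{thm:lower}(d).
\end{proof}

\subsection{Other Response Models}

Guessing and multi-dimensional abilities are listed in \cite{CHZ} as directions for future work. We treat both, along with a nonparametric model.

\paragraph{Skills and Guessing} Here $p_{ij}=c_j+(1-c_j)f(\langle u_i,b_j\rangle-u_j)$. The skills $u_i\in\mathbb R^r$, loadings $b_j\in\mathbb R^r$, difficulties $u_j\in\mathbb R$, and guessing probabilities $c_j\in[0,1]$ are arbitrary and unknown. The dimension $r\geq1$ is known.

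\paragraph{Monotone Responses} Here $p_{ij}=\Phi(u_i,u_j)$, where $\Phi\colon\mathbb R^2\to[0,1]$ is an unknown function that is nondecreasing in its first argument and nonincreasing in its second.

\begin{theorem}[Other Models]\label{thm:models}
In both models, the optimal worst-case bias is at least a constant times $1/d^2+\log^2(2n)/(nd)$. An ex-ante fair rule attains this rate up to a factor $O(r\log(2d))$ in the first model, and up to a factor $O(\log^2(2d))$ in the second.
\end{theorem}

\begin{proof}
Both models contain the BTL model, which gives the lower bound. For the upper bound, we may assume $n\le2d^2$. Indeed, a larger class can be split into sections of between $d^2$ and $2d^2$ students, and the rate for each section is $O(1/d^2)$. By Theorem~\ref{thm:upper}, with the parameters from the proof of Theorem~\ref{thm:main}, it suffices to give predictors on $N$ vertices that are $O(r\log N)$-accurate and $O(\log^2N)$-accurate, respectively.

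Fix a graph. Suppose that every vector $p\in[0,1]^E$ allowed by the model is within Euclidean distance $\sqrt N$ of a finite set $\mathcal F\subset[0,1]^E$. Visit the edges in a fixed order, and predict each from the earlier ones by exponential weights over $\mathcal F$. The squared loss on $[0,1]$ is $\frac12$-exp-concave, so by \cite[Proposition~3.1]{CBL},
\[
\sum_e(h_e-w_e)^2\le\sum_e(q_e-w_e)^2+2\log|\mathcal F|\qquad\text{for every }q\in\mathcal F.
\]
Since $h_e$ is independent of $w_e$, taking expectations gives $\E_w\|h-p\|_2^2\le N+2\log|\mathcal F|$. Averaging over all renamings of the vertices preserves this bound and yields a predictor. It remains to bound $|\mathcal F|$.

In the first model, compare each $c_j$ with $s/N$, and each $\langle u_i,b_j\rangle-u_j$ with $f^{-1}(s/N)$, for $s=1,\dots,N-1$. These comparisons determine each $p_e$ to within $2/N$. Since $|E|\le N^2/4$, they determine $p$ to within distance $1$. They are the signs of at most $N^3$ polynomials of degree at most two in at most $(r+2)N$ variables. Any $s$ such polynomials in $t$ variables have $(O(s))^t$ sign patterns \cite{PR}. So $\log|\mathcal F|=O(rN\log N)$.

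In the second model, there are at most $N!$ ways to order the students and the questions. After ordering, the full matrix $(p_{ij})$ is a piecewise constant function $[0,1]^2\to[0,1]$ that is nondecreasing in each variable. Such functions have an $L^2$ cover of radius $\delta$ with logarithmic size $O(\delta^{-2}\log^2(1/\delta))$ \cite{GW}. Take $\delta=N^{-1/2}$, clip the covering functions to $[0,1]$, and average them over the cells. The matrix has at most $N^2$ entries, so this gives a Euclidean cover of radius $\sqrt N$. So $\log|\mathcal F|=O(N\log^2N)$.
\end{proof}

\section{Conclusions}

We have determined the optimal worst-case average ex-post bias of a randomized exam in the BTL model, up to a constant factor. When the pool is the whole bank and is not much larger than the class, a better grading rule alone reduces the bias from order $1/d$ to order $1/d^2$. With an infinite bank and a small class the assignment matters as well, and the optimum is reached by sharing questions at many scales.

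The constants in our bounds are large, and we have not tested the multilevel exam on data. The lower bounds use widely spread merits, so they leave room for smaller bias when the merits are known to lie in a short interval. For the uniform exam, our upper and lower bounds differ by a logarithmic factor. The rules of Theorem~\ref{thm:models} also lose logarithmic factors, and they take exponential time. Finally, all designs here are fixed before the exam starts. It is open how fair an exam can be when later questions depend on earlier answers.

\end{document}
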